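# Discovering Directed Cyclic Graphs from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's CCD algorithm recovers the Markov equivalence class of a sparse directed cyclic graph from polynomially many calls to a conditional independence oracle. How much data does it take to do without the oracle? I answer this for stable linear Gaussian models of bounded degree with randomly perturbed parameters, without assuming strong faithfulness. The answer depends on the number of variables $n$ and on the largest directed diameter $s$ of a feedback loop. A new algorithm needs $(n2^s)^{O(1)}$ samples and operations, and every procedure needs $\Omega(4^s)$ samples. The lower bound holds even for deciding whether a variable causes its neighbour, when the effect has constant size and the equivalence class settles the question. Detecting feedback is much easier. With polynomially many samples and operations, whatever $s$ is, one can either establish that the graph has a cycle or produce an acyclic graph Markov equivalent to it.

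## 1 LINEAR MODELS ON DIRECTED GRAPHS

Let $G$ be a directed graph on a set $V$ of $n\ge2$ vertices. Cycles are allowed, including cycles of length two. $G$ has *degree* at most $d$ if each vertex has at most $d$ distinct vertices among its parents and children. $\mathrm{An}(\cdot)$ denotes the ancestors of the listed vertices, including those vertices themselves. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. By a *component* I mean a strongly connected component.

**Definition:** Span

The *span* of $G$ is the largest number of vertices on a shortest directed path between two vertices of the same component.

A directed acyclic graph (DAG) has span 1. A component can be large and still have small span.

The *moral graph* $M(A)$ of an ancestral set $A$ joins two vertices of $A$ if there is an edge between them or they have a common child in $A$.

**Fact 1** (Lauritzen *et al.* 1990; Spirtes 1995 for cyclic graphs): Vertices $a,b$ are d-separated given $Z$ if and only if $Z$ separates them in $M(\mathrm{An}(a,b,Z))$.

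Graphs are *Markov equivalent* if they have the same d-separations. Following Richardson (1996a), $a$ and $b$ are *adjacent* if they are joined in $M(\mathrm{An}(a,b))$. This means that there is an edge between them, or that they have a common child which is an ancestor of one of them. Adjacent vertices are d-connected given every set.

A *linear Gaussian model* on $G$ is a system
$$QX=\varepsilon,\qquad \varepsilon\sim N(0,I),$$
whose *free entries* are $Q_{vv}$ for $v\in V$ and $Q_{vu}$ for $u\to v$. All other entries are zero. The coefficient of the edge $u\to v$ is $-Q_{vu}/Q_{vv}$. The precision matrix is $K=Q^\top Q$, and the covariance matrix is $\Sigma=K^{-1}$. Put
$$\mu(a,b\mid S)=\det\Sigma_{(a,S),(b,S)}.$$
This is the numerator of the partial correlation of $a$ and $b$ given $S$.

**Fact 2** (Spirtes 1995): $\mu(a,b\mid S)$ vanishes identically in the free entries if and only if $a$ and $b$ are d-separated given $S$.

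### 1.1 Assumptions

Throughout, $G$ has degree at most $d$ and all variables are observed.

**The Stability Assumption.** With probability one, $\|Q-I\|\le\rho<1$ in operator norm.

A common rescaling of the variables achieves this whenever $Q$ is bounded and $Q+Q^\top$ is uniformly positive definite.

**The Perturbation Assumption.** The free entries are independent random variables, each with density at most $\Lambda$.

For example, an adversary may choose the graph and the parameters, after which each parameter is slightly perturbed, as in smoothed analysis (Spielman and Teng 2004). The densities are unknown to the procedure.

$Q$ is drawn once, and then $N$ independent samples of $X$ are observed. Probabilities refer to $Q$, the sample, and any randomness in the procedure. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the known numbers $d,\rho,\Lambda$. The permitted error probability is $\delta\le1/2$. Running time counts arithmetic operations.

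## 2 DISCOVERY

### 2.1 THE FINITE SAMPLE DISCOVERY PROBLEM

Richardson (1996a) asked whether cyclic causal structure can be inferred feasibly and reliably from sample data. Given an oracle, his CCD algorithm runs in polynomial time on graphs of bounded degree, and returns a partial ancestral graph (PAG) that determines the Markov equivalence class. The problem addressed here is the remaining part of his question: *how many samples are needed to obtain this PAG?*

Some assumption beyond faithfulness is required, since parameters can be tuned arbitrarily close to a cancellation (Robins *et al.* 2003). The usual one is strong faithfulness, a lower bound on the nonzero partial correlations (Kalisch and Bühlmann 2007). It often fails for random parameters (Uhler *et al.* 2013).

For DAGs only certain local dependencies have to be detected (Ramsey *et al.* 2006), and the weakness of long paths can even be exploited (Sondhi and Shojaie 2019). Cyclic Markov equivalence, however, is not local. Two graphs can differ only in d-separations between vertices that are arbitrarily far apart (Richardson 1996b; Claassen and Mooij 2023).

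Non-locality does not by itself settle the problem. A procedure may use constraints other than conditional independence (Ghassami *et al.* 2020), or deduce a weak dependence from strong ones. I show exactly how the sample size depends on the span, up to a constant in the exponent, and that this dependence disappears if one only wants to detect feedback.

The lower bound concerns Gaussian errors; non-Gaussian errors carry additional information (Lacerda *et al.* 2008). See Oh *et al.* (2026) for other recent work on sample size in the presence of feedback.

### 2.2 QUERIES AND WITNESSES

Put $k=d^2+1$. Every vertex has at most $k-1$ neighbours in $M(V)$. A *query* is a triple $q=(a,b\mid S)$ with $a\ne b$, $a,b\notin S$ and $|S|\le k$. There are $n^{O(1)}$ queries.

**Definition:** Witness

A *witness* for $(a,b\mid S)$ is a set $T\supseteq S\cup\{a,b\}$ such that $a$ and $b$ are d-connected given $S$ in the subgraph induced on $T$. The least size of a witness is $\ell(q)$, with $\ell(q)=\infty$ if $q$ is d-separated.

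A sample reveals the dependencies that have small witnesses. The strategy is to reconstruct all d-separation relations from these, and to hand the reconstruction to CCD as its oracle.

## 3 THE SAMPLE CCD ALGORITHM

**Input:** A sample, an error probability $\delta$, and an integer $s\ge1$. The thresholds $\lambda_0<\lambda_1$ are specified in §4.1.

**Output:** A procedure for answering d-separation questions, and a PAG.

¶A. Compute $\hat\mu(q)$ from the sample covariance matrix for every query. Label $q$ *null* if $|\hat\mu(q)|\le\lambda_0$, and *strong* if $|\hat\mu(q)|\ge\lambda_1$. Other queries receive no label.

¶B. Call $x,y$ *linked* if no query $(x,y\mid S)$ is null. Form a graph $H$ with both arrows $x\to y$ and $y\to x$ for each linked pair.

¶C. Whenever $(a,b\mid S)$ is null while $(a,y\mid S)$ and $(b,y\mid S)$ are strong, delete from $H$ all arrows from $y$ into $S\cup\{a,b\}$.

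¶D. To decide whether $a,b$ are d-separated given a set $Z$ of any size, let $A^*$ be the set of ancestors of $Z\cup\{a,b\}$ in $H$. Form an undirected graph $M^*$ on $A^*$, joining $u,w$ if

(i) they are linked, or

(ii) for some $v\in A^*\setminus\{u,w\}$, no query $(u,w\mid S)$ with $v\in S$ is null.

Answer "separated" if $Z$ separates $a$ from $b$ in $M^*$, and "connected" otherwise.

¶E. Run CCD with ¶D as its oracle.

The following **Feedback Test** takes no bound on the span. Its threshold $\eta$ is specified in §4.3.

¶F. Run ¶A–¶D with $s=1$. Apply the PC algorithm (Spirtes *et al.* 1993) to this oracle, using conditioning sets of size at most $d$, and extend the result to a DAG $D$ (Dor and Tarsi 1992). Output "feedback" and stop if this fails, if $D$ has degree greater than $d$, or if some query d-separated in $D$ is answered "connected".

¶G. Regress each variable on its parents in $D$. Let $\hat\theta\in\mathbb R^p$ list the coefficients and residual variances, so $p\le(d+1)n$. Write $\Sigma_D(\theta)$ for the covariance matrix generated on $D$ by parameters $\theta$, and $f_q(\theta)$ for the corresponding value of $\mu(q)$. This is a polynomial of degree at most $2n(k+1)$.

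¶H. Draw $\xi$ uniformly from $[-1,1]^p$. For each query $q$ d-connected in $D$, compute by interpolation
$$f_q(\hat\theta+z\xi)=\sum_j g_jz^j .$$
The query *passes* if $g_0\ne0$ and $|g_j|\eta^j\le|g_0|$ for all $j\ge1$. Output $D$ if all these queries pass, and "feedback" otherwise.

Step ¶H does not require $g_0$ to be large. It checks that $f_q$ is stable relative to its own size, which may be exponentially small.

### 3.1 SOUNDNESS AND COMPLETENESS

**Theorem 1 (Recovery)**

If $N\ge(n2^s/\delta)^C$, then with probability at least $1-\delta$:

(a) every answer "separated" given by ¶D is correct, whatever the span of $G$;

(b) if $G$ has span at most $s$, all answers of ¶D are correct, so ¶E returns the PAG that CCD would return with a perfect oracle.

**Theorem 2 (Detection of Feedback)**

If $N\ge(n/\delta)^C$, then with probability at least $1-\delta$ the Feedback Test is correct: either it outputs "feedback" and $G$ has a cycle, or it outputs a DAG Markov equivalent to $G$.

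Thus the test recovers the equivalence class of an acyclic $G$ without assuming acyclicity, and it reports feedback whenever a perfect oracle could establish feedback. If $G$ is cyclic but Markov equivalent to a DAG, either output is a true statement about $G$.

### 3.2 AN EXAMPLE

For $s\ge3$, consider three graphs on $U,W,X_0,\dots,X_s$. Each contains $U\to X_0\leftarrow W$. The other edges are:

$$\begin{aligned}
G_0:&\quad X_0\to X_1\rightleftarrows X_2\rightleftarrows\cdots\rightleftarrows X_{s-1}\leftarrow X_s\\
G_1:&\quad X_0\to X_1\rightleftarrows X_2\rightleftarrows\cdots\rightleftarrows X_{s-1}\rightleftarrows X_s\\
G_2:&\quad X_i\to X_j\ \text{ whenever } j-i\in\{1,2\}.
\end{aligned}$$

They exhibit the non-locality found by Richardson (1996b).

**Proposition 1:** No DAG is Markov equivalent to $G_0$. Yet every statement $(a,b\mid Z)$ on which $G_0$ and the DAG $G_2$ differ is a d-separation in $G_0$, and has $|\mu|\le Ce^{-cs}$ in every stable model on $G_2$.

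Independence tests that can miss dependencies this small may therefore give identical verdicts on $G_0$ and $G_2$. No rule for combining those verdicts can be guaranteed to tell the graphs apart. The Feedback Test does so with polynomially many samples: it returns "feedback" on $G_0$ and an equivalent DAG on $G_2$.

### 3.3 COMPLEXITY

Steps ¶A–¶C, ¶F–¶H, and each call to ¶D take time polynomial in $n$ and $N$. When the answers of ¶D are correct, so does ¶E (Richardson 1996a, §3.3). The next theorem shows that the exponential dependence of $N$ on $s$ is unavoidable.

Give the free entries for $G_0$ and $G_1$ independent uniform distributions on these intervals:

| Entry | Interval |
|---|---|
| diagonal | $[0.9,\,1.1]$ |
| $U\to X_0$ and $W\to X_0$ | $[0.1,\,0.2]$ |
| $X_{i+1}\to X_i$, for $1\le i<s$ | $[0.2,\,0.3]$ |
| $X_{i-1}\to X_i$, for $1\le i<s$ | $[0.01,\,0.02]$ |
| $X_{s-1}\to X_s$ (in $G_1$ only) | $[\tau,\,2\tau]$ |

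Here $0<\tau\le0.01$. The absolute row and column sums of $Q-I$ are at most $1/2$. So the assumptions hold with $d=3$, $\rho=1/2$ and $\Lambda=1/\tau$. Both graphs have span at most $s$.

**Theorem 3 (Lower Bound)**

(a) $X_{s-1}$ is an ancestor of $X_s$ in every graph Markov equivalent to $G_1$, and in no graph Markov equivalent to $G_0$.

(b) There are absolute constants $\tau,c>0$ such that, for all $s\ge3$ and $N\le c\,4^s$, every procedure for deciding between $G_0$ and $G_1$ has error probability at least $0.45$ on one of them.

The disputed edge keeps the same strength as $s$ grows. Its effect on the distribution can be absorbed by a change in the other parameters that dies out geometrically along the chain.

**Corollary:** Fix $d\ge3$, $1/2\le\rho<1$ and $\Lambda\ge1/\tau$, and let $3\le s\le n-3$. The sample size needed to recover the Markov equivalence class with probability $2/3$, for all graphs of span at most $s$, lies between $c\,4^s$ and $(n2^s)^C$. It is polynomial in $n$ if and only if $s=O(\log n)$. With no bound on the span it is $2^{\Theta(n)}$.

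This follows from Theorems 1 and 3, after adding isolated vertices to $G_0$ and $G_1$.

## 4 PROOFS

### 4.1 SECTION ¶A

The first lemma uses fractional moments, a device borrowed from Aizenman and Molchanov (1993). Part (b) is in the spirit of bounds on the distance from a random input to an ill-posed one (Demmel 1988).

**Lemma 1:** Let $t_1,\dots,t_p\in[-2,2]$ be independent, with densities at most $\Lambda$. Let $F\not\equiv0$ be a polynomial of degree at most two in each variable.

(a) For every coefficient $\gamma$ of $F$, $\ \mathbb E|\gamma/F(t)|^{1/4}\le C^p$.

(b) With probability at least $1-\delta$, we have $|F(t+h)-F(t)|\le|F(t)|/2$ for all $h\in\mathbb C^p$ with $\|h\|_\infty\le(\delta/Cp)^4$.

**Proof:** (a) For $p=1$, write $F=\gamma_0\prod_i(t-z_i)$, with at most two factors. Then $|\gamma|\le|\gamma_0|\prod_i(1+|z_i|)$. The expectation of $\big((1+|z|)/|t-z|\big)^{1/2}$ is bounded uniformly in $z\in\mathbb C$, so Cauchy–Schwarz gives the claim.

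For general $p$ and $\gamma\ne0$, regard $F$ as a polynomial in $t_p$. Let $F'(t_1,\dots,t_{p-1})$ be its coefficient in which $\gamma$ occurs. Integrating over $t_p$ gives $\mathbb E|F|^{-1/4}\le C\,\mathbb E|F'|^{-1/4}$, and induction applies.

(b) Write $F(t+h)=\sum_\alpha F_\alpha(t)h^\alpha$. Let $J$ be the support of $\alpha$, and condition on the variables outside $J$. Then $|F_\alpha(t)|$ is at most $12^{|J|}$ times the largest absolute coefficient of $F$ as a polynomial in $t_J$. By (a), $\mathbb E|F_\alpha/F|^{1/4}\le C^{|J|}$. Hence for $r\le1$,
$$\mathbb E\sum_{\alpha\ne0}\big(r^{|\alpha|}|F_\alpha/F|\big)^{1/4}\le(1+2Cr^{1/4})^p-1 .$$
For $r=(\delta/C'p)^4$ with $C'$ large, the right side is at most $\delta/2$. By Markov's inequality the sum is at most $1/2$ with probability at least $1-\delta$. On that event each term is less than one, so $\sum_{\alpha\ne0}r^{|\alpha|}|F_\alpha/F|\le1/2$ as well. ∴

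For a query $q$ put
$$F_q(Q)=(\det Q)^2\mu(q).$$
By Jacobi's identity this is, up to sign, a minor of $Q^\top Q$. By Cauchy–Binet it is a sum of products of two minors of $Q$. It therefore has integer coefficients and degree at most two in each entry. By Fact 2 it is a nonzero polynomial exactly when $q$ is d-connected.

**Lemma 2:** If $q$ is d-connected, then $\mathbb E|\mu(q)|^{-1/4}\le C^{\ell(q)}$.

**Proof:** Let $T$ be a smallest witness, put $R=V\setminus T$, and condition on the rows of $Q$ indexed by $R$. Stability gives $\|Q_{RR}^{-1}\|\le(1-\rho)^{-1}$. The function
$$\tilde F=F_q/(\det Q_{RR})^2$$
is a polynomial in the remaining free entries, of which there are at most $(d+1)|T|$.

Setting $Q_{TR}=0$ makes $Q$ block triangular, and turns $\tilde F$ into the polynomial $F_q$ of the subgraph induced on $T$. That polynomial is nonzero and has integer coefficients. So $\tilde F$ has a coefficient of modulus at least one, and Lemma 1(a) gives $\mathbb E|\tilde F|^{-1/4}\le C^{|T|}$.

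Finally, $\tilde F=\mu(q)\det(Q_{TT}-Q_{TR}Q_{RR}^{-1}Q_{RT})^2$. The matrix in this determinant has bounded norm, so $|\tilde F|\le C^{|T|}|\mu(q)|$. ∴

**Lemma 3:** For every stable $Q$ and every query, $|\mu(q)|\le Ce^{-c\,\ell(q)}$.

**Proof:** Let $g(z)$ be the value of $\mu(q)$ at the matrix $I+z(Q-I)$. It is holomorphic and bounded by a constant for $|z|\le r:=(1+1/\rho)/2$, and $r>1$.

Expand $\mu(q)$ as a power series in the free entries of $Q-I$. A monomial of degree $j$ mentions at most $2j$ vertices. Its coefficient is unchanged when all entries not occurring in it are set to zero. If $2j+k+2<\ell(q)$, this leaves a graph in which $q$ is d-separated, so the coefficient is zero.

Thus $g$ vanishes at $0$ to order at least $(\ell(q)-k-2)/2$. Schwarz's lemma gives $|g(1)|\le Cr^{-(\ell(q)-k-2)/2}$. ∴

The next lemma adds control of witness size to the path-joining arguments of Richardson (1996a, §4).

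**Lemma 4:** If $y\notin S\cup\{a,b\}$ has a child in $S\cup\{a,b\}$, then
$$\ell(a,b\mid S)\le\ell(a,y\mid S)+\ell(b,y\mid S).$$

**Proof:** Assume the right side is finite, and work in the subgraph induced on the union of two smallest witnesses. There $y\in\mathrm{An}(a,b,S)$. By Fact 1, $M(\mathrm{An}(a,b,S))$ contains paths from $a$ to $y$ and from $y$ to $b$ which avoid $S$. Join them. ∴

Put $L=(k+2)(s+1)$. Call a labelling of the queries *good* if no query has both labels and:

(G1) every d-separated query is null;

(G2) every query with $\ell(q)\le L$ is strong;

(G3) ¶C deletes no edge of $G$.

**Lemma 5:** The thresholds can be chosen so that, for $N\ge(n2^s/\delta)^C$, the labelling in ¶A is good with probability at least $1-\delta/2$. This holds whatever the span of $G$.

**Proof:** Let $\nu$ be the number of queries, and put $\kappa=(\delta/4\nu)^4$. By Lemma 2 and Markov's inequality, there is a constant $C_1$ such that, with probability at least $1-\delta/4$, all d-connected queries satisfy
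$$|\mu(q)|\ge\kappa e^{-C_1\ell(q)} .$$

Put $\lambda_1=\frac12\kappa e^{-C_1L}$. By Lemma 3 there is $L'\ge L$, with $L'=O(s+\log(n/\delta))$, such that $|\mu(q)|\ge\lambda_1/2$ implies $\ell(q)\le L'$. Put $\lambda_0=\frac14\kappa e^{-2C_1L'}$. Then $\lambda_0\le\lambda_1/2$ and $1/\lambda_0=(n2^s/\delta)^{O(1)}$.

The eigenvalues of $\Sigma$ lie between two positive constants. By the standard Gaussian tail bound, $C\epsilon^{-2}\log(n/\delta)$ samples estimate all its entries within $\epsilon\le1$, with probability at least $1-\delta/4$. The minors $\mu(q)$ have bounded order, so taking $\epsilon=c\lambda_0$ gives $|\hat\mu(q)-\mu(q)|\le\lambda_0$ for all $q$.

Now (G1) and (G2) are immediate, and every strong query has $\ell(q)\le L'$. Suppose that $(a,y\mid S)$ and $(b,y\mid S)$ are strong, and that $y$ has a child in $S\cup\{a,b\}$. Lemma 4 gives $\ell(a,b\mid S)\le2L'$. Hence $|\mu(a,b\mid S)|\ge4\lambda_0$, and this query is not null. This proves (G3). ∴

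### 4.2 SECTIONS ¶B–¶E

In this section the labelling is good. Ancestors, descendants, components and adjacency refer to $G$ unless $H$ is named.

**Lemma 6:** Let $A$ be ancestral, let $u,w\in A$ be distinct and not joined in $M(A)$, and let $x\in A$. There is a null query $(u,w\mid S)$ with $S\subseteq A$ and $x\in S\cup\{u,w\}$. In particular, linked vertices are adjacent.

**Proof:** Take the neighbours of $u$ in $M(A)$, together with $x$ if $x\ne u,w$. This set has at most $k$ members, and it d-separates $u$ from $w$ by Fact 1. Apply (G1). ∴

**Lemma 7:** In ¶D, the set $A^*$ is ancestral in $G$, and $M^*=M(A^*)$. Consequently every answer "separated" is correct.

**Proof:** The ends of an edge of $G$ are linked, by (G2). By (G3), $H$ therefore contains $G$, so $A^*$ is ancestral.

If $u,w$ have a common child $v\in A^*$, then every query $(u,w\mid S)$ with $v\in S$ has the witness $S\cup\{u,w\}$, and is strong. Thus $M(A^*)\subseteq M^*$. Lemma 6 gives the reverse inclusion.

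The last claim follows from Fact 1, since $M(\mathrm{An}(a,b,Z))$ is a subgraph of $M(A^*)$. ∴

The graph $H$ may have arrows that $G$ lacks. The next two lemmas show that they do no harm when the span is at most $s$.

**Lemma 8:** Suppose $G$ has span at most $s$, and $u,w$ are not adjacent. Let $\Omega$ be the set of descendants of a union of components, each of which contains a child of $u$ and a child of $w$. Suppose $\Omega$ contains all common children of $u$ and $w$, but neither $u$ nor $w$. Then no arrow of $H$ leaves $\Omega$.

**Proof:** Let $y\in\Omega$ and $x\notin\Omega$ be linked. I show that ¶C deletes $y\to x$.

No vertex of $\Omega$ is an ancestor of $u$, $w$ or $x$. Let $\pi$ be a shortest directed path to $y$ from the given union of components. It has at most $s$ vertices in any one component.

**Case 1:** $\pi$ meets at most $k$ components.

The set $A=\mathrm{An}(u,w,x)$ is disjoint from $\Omega$, so $u,w$ are not joined in $M(A)$. Lemma 6 gives a null query $(u,w\mid S)$ with $S\cap\Omega=\emptyset$ and $x\in S\cup\{u,w\}$.

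Go from $u$ to a child of $u$ in the first component of $\pi$, then within that component to the start of $\pi$, and then along $\pi$. This yields a directed path from $u$ to $y$ whose other vertices lie in $\Omega$ and number at most $(k+1)s$. It avoids $S$, so $\ell(u,y\mid S)\le L$. The same holds for $w$. Both queries are strong, and ¶C deletes $y\to x$.

**Case 2:** $\pi$ meets more than $k$ components.

Consider the $k$ components that immediately precede the component of $y$ on $\pi$, and take the last vertex of $\pi$ in each. At most $k-1$ vertices are adjacent to $x$, so one of the chosen vertices, say $v$, is not. Lemma 6 gives a null query $(v,x\mid S)$ with $S\subseteq\mathrm{An}(v,x)$.

At most $ks$ vertices follow $v$ on $\pi$, and none is an ancestor of $v$ or of $x$. Hence $y\notin S$, and $(v,y\mid S)$ is strong.

The vertices $x,y$ are linked, hence adjacent. Their adjacency is due either to an edge, or to a common child and a directed path from it within one component. So $\ell(x,y\mid S)\le k+2+s\le L$, and this query is also strong. Again ¶C deletes $y\to x$. ∴

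**Lemma 9:** If $G$ has span at most $s$, every answer "connected" is correct.

**Proof:** Put $A=\mathrm{An}(a,b,Z)\subseteq A^*$. From every vertex of $A^*$ there is a directed path in $H$ to $A$. Therefore:

$(*)$ a set $\Omega$ as in Lemma 8 that meets $A^*$ also meets $A$.

First suppose that $u,w$ are joined in $M(A^*)$ but are not adjacent. Then they have a common child in $A^*$. Apply $(*)$ to the descendants of their common children. It shows that some common child lies in $A$, so $u,w$ are joined in $M(A)$. Adjacent vertices of $A$ are also joined in $M(A)$. It follows that $M(A^*)$ restricted to $A$ equals $M(A)$, and that each edge of $M(A^*)$ with an end outside $A$ is an adjacency.

Now suppose, for a contradiction, that $Z$ separates $a$ from $b$ in $M(A)$ but not in $M(A^*)$. Take a shortest path from $a$ to $b$ in $M(A^*)$ that avoids $Z$. It has no chord, and it has a vertex outside $A$.

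Among the components outside $A$ that meet the path, choose one, $B$, which is not an ancestor of another. Descendants of $B$ lie outside $A$, so no vertex of the path outside $B$ is a descendant of $B$. Take a maximal run of consecutive vertices of the path in $B$. Let $u,w$ be the vertices just before and just after it. They exist because $a,b\in A$.

The vertex $u$ is adjacent to some $v\in B$ and is not a descendant of $v$. So either $u\to v$, or $u$ and $v$ have a common child that is an ancestor of $v$. In both cases $u$ has a child in $B$. The same holds for $w$.

Since the path has no chord, $u$ and $w$ are not joined in $M(A^*)$. They are therefore not adjacent, and have no common child in $A^*$. Let $\Omega$ consist of the descendants of $B$ and of the common children of $u,w$. It satisfies the hypotheses of Lemma 8, meets $A^*$, and is disjoint from $A$. This contradicts $(*)$. ∴

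Lemmas 5, 7 and 9 prove **Theorem 1**. ∴

**Corollary A:** Two graphs of degree at most $d$ that agree on all queries are Markov equivalent.

**Proof:** Label the d-separated queries null and all others strong. With $s=n$ this labelling is good for both graphs, (G3) following from Lemma 4. By Lemmas 7 and 9, step ¶D gives the d-separations of both. ∴

### 4.3 SECTIONS ¶F–¶H

Let $\theta$ list the population regression coefficients and residual variances for $D$. The regressions have bounded size and are well conditioned. So for any small $\epsilon$, a sample of size $C\epsilon^{-2}\log(n/\delta)$ gives
$$\|\hat\theta-\theta\|_\infty\le\epsilon \tag{1}$$
with probability at least $1-\delta/4$, simultaneously for all DAGs $D$ of degree at most $d$.

**Lemma 10:** There is $\eta=(\delta/n)^{O(1)}$ with the following property. If $G$ is acyclic, then with probability at least $1-\delta/4$ over $Q$, all queries tested in ¶H pass whenever $D$ is Markov equivalent to $G$ and (1) holds with $\epsilon\le\eta$.

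**Proof:** Apply Lemma 1(b) to $F_q$ for each d-connected query, with error probability $\delta/4\nu$. Since $G$ is acyclic, $\det Q=\prod_vQ_{vv}$. Its square changes in modulus by a factor of at most two when the entries move by at most $c/n$.

So there is $r=(\delta/n)^{O(1)}$ such that, with probability at least $1-\delta/4$, the following holds for each d-connected query. On the complex polydisc of radius $r$ about $Q$, $\mu(q)$ has no zero, and its moduli at any two points differ by a factor of at most 12.

I now transfer this to the parameters of $D$. Markov equivalent DAGs generate the same covariance matrices, so $\Sigma=\Sigma_D(\theta)$. Write
$$\Sigma=(I-\beta)^{-1}\,\mathrm{diag}(\omega)\,(I-\beta)^{-\top},\qquad\theta=(\beta,\omega).$$
The residual variances are bounded below, so $\|(I-\beta)^{-1}\|\le C$. As $D$ has bounded degree, $\Sigma_D(\theta')$ is within $C\|\theta'-\theta\|_\infty$ of $\Sigma$ in operator norm, for all complex $\theta'$ within a constant distance of $\theta$.

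Recover a matrix $Q'$ from $\Sigma_D(\theta')$ by regressing each variable on its parents in $G$, and dividing each equation by the square root of its residual variance. On a polydisc of constant radius, $\theta'\mapsto Q'$ is holomorphic, and the entries of $Q'-Q$ are at most $C\|\theta'-\theta\|_\infty$ in modulus. The identity $(Q'^\top Q')^{-1}=\Sigma_D(\theta')$ holds for real $\theta'$, and hence for complex $\theta'$.

Thus $f_q$ has no zero, and varies in modulus by a factor of at most 12, on a polydisc of radius $2r'$ about $\theta$, where $r'=cr$. Put $\eta=r'/12$. By (1), $\hat\theta+z\xi$ lies in this polydisc for $|z|\le r'$. So $g_0\ne0$, and Cauchy's estimate gives $|g_j|r'^{\,j}\le12|g_0|$. Hence $|g_j|\eta^j\le|g_0|$ for $j\ge1$. ∴

The converse uses the inequality of Brudnyi and Ganzburg (1973). If $P$ is a real polynomial of degree at most $j$, $\mathcal K\subset\mathbb R^p$ is a convex body, and $E\subseteq\mathcal K$ has positive volume, then
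$$\sup_{\mathcal K}|P|\le\left(\frac{4p\,\mathrm{vol}\,\mathcal K}{\mathrm{vol}\,E}\right)^{j}\sup_E|P| .$$

**Lemma 11:** If $f_q(\theta)=0$ and (1) holds, then $q$ passes with probability at most $8p\epsilon/\eta$ over $\xi$.

**Proof:** Write $f_q(\hat\theta+h)=\sum_jP_j(h)$, with $P_j$ homogeneous of degree $j$. Then $g_j=P_j(\xi)$. If $g_0=0$ the query fails, so assume $g_0\neq0$.

Since $\sum_jP_j(\theta-\hat\theta)=0$, some $j\ge1$ has $|P_j(\theta-\hat\theta)|\ge2^{-j}|g_0|$. Hence the supremum of $|P_j|$ on $[-1,1]^p$ is at least $(2\epsilon)^{-j}|g_0|$.

On the set of $\xi$ for which $q$ passes, $|P_j|\le\eta^{-j}|g_0|$. If this set has probability $\pi>0$, the inequality gives $(2\epsilon)^{-j}\le(4p/\pi)^j\eta^{-j}$. So $\pi\le8p\epsilon/\eta$. ∴

**Proof of Theorem 2:** Take $\epsilon=\delta\eta/(32(d+1)n)$. With $(n/\delta)^C$ samples, the labelling for $s=1$ is good and (1) holds, except with probability $3\delta/4$. Assume both.

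**Case 1:** $G$ is acyclic. Then ¶D is exact by Lemmas 7 and 9, so ¶F finds a DAG equivalent to $G$. By Lemma 10 this DAG is output, except with further probability $\delta/4$.

**Case 2:** $G$ is cyclic. The only possible error is to output a DAG $D$ that is not equivalent to $G$. Suppose ¶F produces such a $D$.

By Lemma 7, every query d-separated in $D$ is d-separated in $G$. In particular, in a topological order of $D$, each variable is uncorrelated with each earlier non-parent given its parents. The regression residuals are then uncorrelated, so $\Sigma=\Sigma_D(\theta)$ holds exactly.

By Corollary A, some query $q$ is d-connected in $D$ and d-separated in $G$. For this query $f_q(\theta)=0$. By Lemma 11 it passes with probability at most $\delta/4$. ∴

### 4.4 THE EXAMPLE AND THE LOWER BOUND

The graphs $G_0,G_1,G_2$ have the same moral graph $M$. It consists of the triangle $U,W,X_0$ and the edges $X_i-X_j$ with $1\le|i-j|\le2$.

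**Proof of Proposition 1:** In $G_2$, a statement that mentions some $X_i$ has ancestral set $\{U,W,X_0,\dots,X_j\}$. A path in $M$ can leave and re-enter this set only through the clique $\{X_{j-1},X_j\}$, or through $X_0$ if $j=0$. So the statement is decided by separation in $M$.

In $G_0$, a statement that mentions one of $X_1,\dots,X_{s-1}$ is also decided by $M$. The two graphs agree on statements within $\{U,W,X_0\}$. Any remaining disagreement involves only $X_s$ and members of $\{U,W,X_0\}$. It must be a d-separation in $G_0$, since the ancestral moral graphs of $G_0$ are subgraphs of $M$.

A witness in $G_2$ for such a statement must connect $X_s$ to $X_0$, since otherwise it gives the same verdict as $G_0$. It therefore has at least $s/2$ vertices, and Lemma 3 gives the bound.

The adjacencies of $G_0$ are all the edges of $M$ except $U-W$. An equivalent DAG would have these adjacencies and the moral graph $M$. Its only unshielded collider would be $U\to X_0\leftarrow W$, so it would be equivalent to $G_2$ (Verma and Pearl 1990). But $X_0$ and $X_s$ are d-separated by the empty set in $G_0$, and not in $G_2$. ∴

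**Proof of Theorem 3(a):** Two vertices are d-connected given the empty set exactly when they have a common ancestor. Throughout both equivalence classes, $X_{s-1}$ therefore shares an ancestor with $U$ and shares one with $W$, while $U$ and $W$ share none.

In the class of $G_0$, the vertices $U$ and $X_s$ share no ancestor. So $X_{s-1}$ is not an ancestor of $X_s$.

In $G_1$, inspection of $M$ shows that $\{X_{s-2},X_{s-1}\}$ is a minimal d-separating set for $U$ and $X_s$. Each member of a minimal d-separating set is an ancestor of one of the two vertices (Richardson 1996a, Corollary to Lemma 4). If $X_{s-1}$ were an ancestor of $U$, then $U$ and $W$ would share an ancestor. So it is an ancestor of $X_s$ throughout the class. ∴

**Proof of Theorem 3(b):** The idea is to shrink the disputed entry to zero while holding almost all of $K$ fixed. The resulting motion resembles the boundary zero modes of mechanical chains (Kane and Lubensky 2014). In this proof all constants are absolute; in particular they do not depend on $\tau$ or $s$.

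Write the entries of row $X_i$ in columns $X_{i-1},X_i,X_{i+1}$ as $l_i,m_i,r_i$, with absent entries equal to zero. The disputed entry is $t=l_s$. Let
$$\phi=(m_0,\dots,m_s;\ r_1,\dots,r_{s-1};\ l_1,\dots,l_{s-1}).$$
Under both graphs $\phi$ is uniform on the same box $\Theta$. Condition on the other entries common to the two graphs.

Let $\Phi(\phi,t)$ list the following entries of $K$, which I pair with $m_i$, $r_i$ and $l_i$ respectively:
$$\begin{aligned}
K_{ii}&=r_{i-1}^2+m_i^2+l_{i+1}^2 &&(0\le i\le s),\\
K_{i,i+1}&=m_ir_i+l_{i+1}m_{i+1} &&(1\le i<s),\\
K_{i-1,i+1}&=l_ir_i &&(1\le i<s).
\end{aligned}$$
Up to symmetry, only three other entries of $K$ depend on $(\phi,t)$. They are $K_{01}=l_1m_1$ and the entries joining $X_0$ to $U$ and $W$, which are multiples of $m_0$.

**Step 1: the motion decays along the chain.** The Jacobian $J=\partial\Phi/\partial\phi$ factors as $J=\Delta(I+E)$. Here $\Delta$ is diagonal with entries $2m_i$, $m_i$, $r_i$, and
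$$\begin{aligned}
(Ex)_{m_i}&=(r_{i-1}x_{r_{i-1}}+l_{i+1}x_{l_{i+1}})/m_i,\\
(Ex)_{r_i}&=(r_ix_{m_i}+m_{i+1}x_{l_{i+1}}+l_{i+1}x_{m_{i+1}})/m_i,\\
(Ex)_{l_i}&=(l_i/r_i)\,x_{r_i}.
\end{aligned}$$
Coordinates of $x$ that do not belong to $\phi$ are zero.

Give $m_i$ and $r_i$ the weight $2^{i-s}$, and give $l_i$ the weight $2^{i-s}/8$. Let $\|x\|_*$ be the largest ratio of an absolute coordinate to its weight. For $\phi\in\Theta$ and $0\le t\le0.02$, the three kinds of row of $E$ have weighted sums at most
$$\frac{0.15+0.005}{0.9},\qquad\frac{0.3+0.275+0.04}{0.9},\qquad 0.8 .$$
Hence $\|E\|_*\le0.8$ and $\|(I+E)^{-1}\|_*\le5$.

The vector $e=\Delta^{-1}\partial\Phi/\partial t$ is supported on the coordinates $m_{s-1}$ and $r_{s-1}$, where it equals $t/m_{s-1}$ and $m_s/m_{s-1}$. So $\|e\|_*\le2.5$. Along solutions of
$$d\phi/dt=-(I+E)^{-1}e$$
the vector $\Phi$ is constant, and a coordinate with index $i$ moves at speed at most $13\cdot2^{i-s}$.

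Let $\Theta^\circ$ consist of the points of $\Theta$ whose coordinates with index $i$ are more than $26\tau\,2^{i-s}$ from the ends of their intervals, for all $i$. Summing a geometric series shows that $\Theta^\circ$ has probability at least $1-C\tau$.

Fix $t\in[\tau,2\tau]$. Following the solution from time $t$ down to time $0$ defines a smooth injection $T:\Theta^\circ\to\Theta$ with
$$\Phi(T\phi,0)=\Phi(\phi,t).$$
The three entries of $K$ omitted from $\Phi$ involve only coordinates with index 0 or 1. Therefore, in Frobenius norm,
$$\|K(\phi,t)-K(T\phi,0)\|\le C\,2^{-s}. \tag{2}$$

**Step 2: the motion nearly preserves the distribution of $\phi$.** Differentiating the identity for $\Phi$ gives
$$\det\frac{\partial T}{\partial\phi}=\frac{\det J(\phi,t)}{\det J(T\phi,0)} .$$
Along a solution,
$$\frac{d}{dt}\log|\det J|=\frac{d}{dt}\log\det\Delta+\operatorname{tr}\Big((I+E)^{-1}\frac{dE}{dt}\Big).$$
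A row of $\Delta$ or $E$ with index $i$ has at most three nonzero entries, and each changes at rate $O(2^{i-s})$. Conjugating by the diagonal matrix of weights leaves the trace unchanged. It alters the entries of $dE/dt$ by bounded factors, and makes all entries of $(I+E)^{-1}$ at most 5 in modulus. So the derivative is $O(\sum_i2^{i-s})=O(1)$.

It follows that $|\det\partial T/\partial\phi|\ge e^{-C\tau}$. The image under $T$ of the uniform distribution restricted to $\Theta^\circ$ thus has mass at least $1-C\tau$, and density at most $e^{C\tau}$ relative to the uniform distribution on $\Theta$. It is therefore within $C\tau$ of that distribution in total variation.

**Step 3: the samples.** All the precision matrices have eigenvalues in $[1/4,9/4]$. By (2), the Gaussian distributions with parameters $(\phi,t)$ and $(T\phi,0)$ have Kullback–Leibler divergence at most $C4^{-s}$. By Pinsker's inequality, their $N$-fold products are within $C\sqrt N\,2^{-s}$ in total variation.

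Combine this with Step 2, and average over $t$ and the conditioned entries. The distributions of the sample under $G_1$ and $G_0$ are within
$$C\tau+C\sqrt N\,2^{-s}$$
in total variation. For small absolute constants $\tau$ and $c$, this is at most $0.1$ whenever $N\le c\,4^s$. The two error probabilities of any procedure then sum to at least $0.9$. ∴

### References

AIZENMAN, M. & MOLCHANOV, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* **157**.

BRUDNYI, Yu. & GANZBURG, M. (1973). On an extremal problem for polynomials in n variables. *Math. USSR Izvestija* **7**.

CLAASSEN, T. & MOOIJ, J. (2023). Establishing Markov equivalence in cyclic directed graphs. *Proceedings UAI 2023*. arXiv:2309.03092.

DEMMEL, J. (1988). The probability that a numerical analysis problem is difficult. *Math. Comp.* **50**.

DOR, D. & TARSI, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Lab., UCLA.

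GHASSAMI, A., YANG, A., KIYAVASH, N. & ZHANG, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *Proceedings ICML 2020*. arXiv:1910.12993.

KALISCH, M. & BÜHLMANN, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* **8**.

KANE, C. & LUBENSKY, T. (2014). Topological boundary modes in isostatic lattices. *Nature Physics* **10**.

LACERDA, G., SPIRTES, P., RAMSEY, J. & HOYER, P. (2008). Discovering cyclic causal models by independent components analysis. *Proceedings UAI 2008*.

LAURITZEN, S., DAWID, A., LARSEN, B. & LEIMER, H. (1990). Independence properties of directed Markov fields. *Networks* **20**.

OH, S., HAN, S. & PARK, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

RAMSEY, J., SPIRTES, P. & ZHANG, J. (2006). Adjacency-faithfulness and conservative causal inference. *Proceedings UAI 2006*.

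RICHARDSON, T. (1996a). A discovery algorithm for directed cyclic graphs. *Proceedings UAI 96*. arXiv:1302.3599.

RICHARDSON, T. (1996b). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *Proceedings UAI 96*. arXiv:1302.3600.

ROBINS, J., SCHEINES, R., SPIRTES, P. & WASSERMAN, L. (2003). Uniform consistency in causal inference. *Biometrika* **90**.

SONDHI, A. & SHOJAIE, A. (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. *JMLR* **20**.

SPIELMAN, D. & TENG, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* **51**.

SPIRTES, P. (1995). Directed cyclic graphical representations of feedback models. *Proceedings UAI 95*. arXiv:1302.4982.

SPIRTES, P., GLYMOUR, C. & SCHEINES, R. (1993). *Causation, Prediction, and Search*. Springer-Verlag.

UHLER, C., RASKUTTI, G., BÜHLMANN, P. & YU, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* **41**.

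VERMA, T. & PEARL, J. (1990). Equivalence and synthesis of causal models. *Proceedings UAI 90*.
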